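# Screening Inactive State Constraints Doubles the Effective Horizon in Linear Moving Horizon Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple window moving horizon estimation inspects each constraint once, as it leaves a sliding window of length $N$. An inactive constraint is discarded and an active one is kept for at least $N_{FC}$ more steps. Later measurements may prove this decision wrong. We determine what such mistakes cost for detectable linear descriptor systems with bounded noise and valid convex constraints that each involve a single time instant. Let $\rho<1$ be the worst-case decay rate of the coupling between states. The conventional estimator stays within $O(\rho^N)$ of the full information estimate. We show that the multiple window estimator stays within $O(\rho^{2N}+\rho^{N+N_{FC}})$. With polyhedral constraints, a measurement matrix of full column rank and measurement noise of bounded density, the first term improves to $\rho^{(2+1/p)N}$ in $L^p$. For every system with such a measurement matrix, suitable time-varying constraints attain this order, and no quadratic arrival cost computed from earlier data does better. In the same setting we prove that freezing the active set is stable for sufficiently long windows. For constraints that link successive states, the gap need not tend to zero with $N$.

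## 1 Introduction

Moving horizon estimation (MHE) approximates the constrained full information estimator (FIE) by optimizing over recent states and summarizing the rest in an arrival cost [10]. Using the arrival cost of the unconstrained Kalman filter amounts to forgetting all old constraints. Al-Matouq and Vincent [1] proposed to forget selectively. Their multiple window estimator (MW-MHE) discards the constraints that are inactive when they leave the sliding window and holds the others in temporary fixed windows. They argue that it approaches the FIE provided the discarded constraints stay inactive. Chu et al. [4] had earlier used a stronger hypothesis, under which active constraints are frozen as equalities. It is observed in [1] that this scheme had neither a stability analysis nor a rule for choosing the horizon.

Both hypotheses can fail at any finite horizon, because an estimate may leave the window arbitrarily close to a boundary. This study asks how much accuracy is lost when they fail.

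The closest quantitative results concern exponential decay of sensitivity. This goes back to the decay of inverses of band matrices [5], and has been established for constrained programs [13] and for maximum a posteriori paths [14]. Hamam and Romberg [7] bound the error of finite memory updates for smooth unconstrained costs. Schiller, Grüne and Müller [12] derive accuracy bounds for MHE from a turnpike property. Gorinevsky [6] gives an arrival cost with an accuracy guarantee for a monotonic walk model, and Baumgärtner, Zanelli and Diehl [3] propose a gradient condition on arrival costs, related to the consistency condition used below. To our knowledge, the order of the error caused by a data-dependent choice of constraints has not been determined.

The answer rests on the fact that a wrong decision must cross the window twice. New data travel back $N$ steps before they can revise a state that has left, so a discarded constraint is violated by only $O(\rho^N)$. The violation then travels forward $N$ steps to the current estimate. Under random noise, a wrong decision also requires the estimate to exit within $O(\rho^N)$ of a boundary, which is rare. The double passage is familiar from overlapping Schwarz methods, and the probability argument resembles the margin analysis of plug-in classifiers [2]. We show that errors from successive decisions do not accumulate and that, when the measurement matrix has full column rank, the resulting exponents are exact.

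Section 2 states the problem and defines $\rho$. Section 3 describes the estimators. Section 4 contains the main results and Section 5 a closed form example. Proofs are collected in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|z\|_S^2=z^\top S^{-1}z$, $a_+=\max(a,0)$, and $\|\cdot\|_p$ for the $L^p$ norm of a random vector. The positive constants $K$ and $c$ may change from line to line. They depend only on the system and weighting matrices, and never on time, horizons, data or constraint sets.

## 2 The Full Information Estimation Problem

Consider the descriptor model
$$
Ex_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Hx_k+v_k,\qquad x_k\in\mathbb X_k,
$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, known inputs $u_k$, prior estimate $\bar x_0$ and true trajectory $x_k^*$. Fix weights $P_0^{(-)}\succeq Q\succ0$ and $R\succ0$.

**Definition 1 (Full information estimator).** The estimate $\hat x^{full}_{T|T}$ is the last block of the minimizer of
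$$
J_T=\tfrac12\|Ex_1-A\bar x_0-Bu_0\|^2_{P_0^{(-)}}+\tfrac12\sum_{k=1}^{T-1}\|Ex_{k+1}-Ax_k-Bu_k\|_Q^2+\tfrac12\sum_{k=1}^T\|y_k-Hx_k\|_R^2
$$
subject to $x_k\in\mathbb X_k$ for $1\le k\le T$.

### 2.1 Main Assumptions

1. There are matrices $L_1,L_2$ with $L_1E+L_2H=I$ and $L_1A$ Schur stable. For $E=I$ this is detectability. Under the assumptions of [1], the steady state descriptor Kalman gains have this property [9].
2. Each $\mathbb X_k$ is closed and convex and contains $x_k^*$. There are no other constraints. This covers bounds on states, on unknown inputs modelled as descriptor states (as in the example of [1]) and on measurement residuals. It excludes bounds on $w_k$.
3. $A^\top Q^{-1}E\ne0$. Otherwise the problem decouples in time and old constraints are irrelevant.

No constraint qualification is required. Put $d_k=\max(|w_{k-1}|,|v_k|)$, with $|x_0^*-\bar x_0|$ included in the maximum for $k=1$. Let $\delta$ be an upper bound for all the $d_k$.

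### 2.2 The Coupling Rate

By Assumption 1, the matrix $E^\top Q^{-1}E+A^\top Q^{-1}A+H^\top R^{-1}H$ is positive definite. We choose state coordinates in which it equals $I$, and set $C=A^\top Q^{-1}E$.

For unit vectors $s_i,\dots,s_j\in\mathbb R^n$, let $\Theta(s_i,\dots,s_j)$ be the symmetric tridiagonal matrix with unit diagonal and off-diagonal entries $-|s_k^\top Cs_{k+1}|$. With the empty determinant equal to one, define
$$
\pi(s_0,\dots,s_\ell)=\frac{\prod_{k=0}^{\ell-1}|s_k^\top Cs_{k+1}|}{\det\Theta(s_1,\dots,s_{\ell-1})},\qquad \gamma_\ell=\max_{s_0,\dots,s_\ell}\pi(s_0,\dots,s_\ell).
$$
We need a decay estimate whose rate can be matched from below, so we use the following version.

**Lemma 1.** *There are $\rho,\nu\in(0,1)$ with $\nu\rho^\ell\le\gamma_\ell\le2\rho^\ell$ for all $\ell\ge1$. Moreover, let $\psi_1,\dots,\psi_T$ be proper closed convex functions. Let $x$ minimize $J_T+\sum_k\psi_k(x_k)$, and let $x'$ minimize the same objective minus $\sum_kf_k^\top x_k$. Then*
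$$
|x_j-x_j'|\le K\sum_{k=1}^T\rho^{|j-k|}|f_k|. \tag{1}
$$

The proof is in Appendix A.

**Remark 1.** For $n=1$, $\rho$ solves $|C|(1+\rho^2)=\rho$. It is then the modulus of the steady state smoother gain on which the tuning rule of [1] is based.

## 3 Moving Horizon Estimators

Throughout, $N\ge1$. At time $T$ every estimator imposes the constraints of the sliding window $T-N\le k\le T$. The estimators differ in their treatment of older constraints.

**Definition 2 (Exit rule).** After the problem at time $k+N$ is solved, an *exit rule* permanently replaces the constraint $x_k\in\mathbb X_k$ by a proper closed convex penalty $\psi_k(x_k)$. The rule is *consistent* if this replacement leaves the minimizer at time $k+N$ unchanged.

The following rules are consistent.

- *Screening* discards the constraint if $\hat x_{k|k+N}$ is interior to $\mathbb X_k$, and keeps it otherwise.
- *Face freezing* [4], for polyhedral $\mathbb X_k$, turns the active inequalities into equalities and discards the others.
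- *Multiplier freezing* uses $\psi_k(x)=\lambda_k^\top x$, where $\lambda_k=-\nabla_{x_k}J_{k+N}$ at the minimizer.

**Definition 3 (MW-MHE [1]).** The MW-MHE applies screening, and may also remove a kept constraint once $T-k>N+N_{FC}$, where $0\le N_{FC}\le\infty$. Expiry is *prompt* if each kept constraint is removed at the first opportunity.

In [1], a run of consecutive kept constraints expires together with its youngest member, which Definition 3 allows. The unconstrained states are also eliminated to save computation. We take this elimination to be exact, so that it does not affect the estimate. Conventional MHE with the unconstrained Kalman arrival cost is the case $N_{FC}=0$ with prompt expiry.

**Definition 4 (Quadratic arrival cost estimator).** Such an estimator minimizes $Z(x_{T-N})$ plus the terms of $J_T$ that involve only $x_{T-N},\dots,x_T$, subject to the sliding window constraints. The convex quadratic $Z$ may depend in any measurable way on the model, the constraint sets and $y_1,\dots,y_{T-1}$.

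Both freezing rules are of this type, so they require no additional windows. For any estimator we study the gap
$$
\varepsilon_T=\hat x_{T|T}-\hat x^{full}_{T|T}.
$$

## 4 Accuracy of Multiple Window Estimation

### 4.1 Bounded Noise

Let $\delta_T=\max_{k\le T}\rho^{(T-k)/2}d_k$, so that $\delta_T\le\delta$.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) For all $N$, $N_{FC}$ and $T$, the MW-MHE satisfies*
$$
|\varepsilon_T|\le K\delta\,(\rho^{2N}+\rho^{N+N_{FC}}).
$$

*(b) There is an $N_0$, depending only on the system and the weights, such that every consistent exit rule with $N\ge N_0$ satisfies, for all $T$,*
$$
|\varepsilon_T|\le K\rho^{2N}\delta_T,\qquad |\hat x_{T|T}-x_T^*|\le K\delta_T.
$$

The proof is in Appendix B.

**Remark 2.** The last inequality is robust global exponential stability. It applies to face freezing even though a frozen face need not contain the true state. Under Assumption 2 and for $N\ge N_0$, it therefore rules out the divergence that [1] warns of.

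### 4.2 Random Noise

For this subsection we add a fourth assumption.

4. The matrix $H$ has full column rank. The prior, the inputs and the sets $\mathbb X_k$ are deterministic, and each $\mathbb X_k$ is a polyhedron with at most $n_c$ inequalities. The bound $\delta$ is deterministic. Given the true trajectory and all other noise variables, each $v_k$ has a density bounded by $\beta\delta^{-m}$.

Independent truncated normal measurement noise satisfies the density condition.

**Theorem 2.** *Under Assumptions 1–4 there is a constant $K'$, depending only on the system, the weights, $n_c$ and $\beta$, such that for all $N$, $N_{FC}$, $T$ and $1\le p\le\infty$ the MW-MHE satisfies*
$$
\|\varepsilon_T\|_p\le K'\delta\,(\rho^{(2+1/p)N}+\rho^{N+N_{FC}}).
$$
*Face freezing with $N\ge N_0$ satisfies $\|\varepsilon_T\|_p\le K'\delta\rho^{(2+1/p)N}$.*

The proof is in Appendix C.

### 4.3 Lower Bounds

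**Theorem 3.** *Let Assumptions 1 and 3 hold and let $H$ have full column rank. Let the true trajectory, prior, inputs and process noise be zero, and let the $v_k$ be independent and uniform on the ball of radius $\delta$. For every $T\ge3$ there are polyhedra $\mathbb X_1,\dots,\mathbb X_T$ containing zero, with at most $2n$ inequalities each, such that the following hold for $1\le p\le\infty$.*

*(a) If $T=N+2$, then the MW-MHE with any $N_{FC}$, and every quadratic arrival cost estimator, satisfy $\|\varepsilon_T\|_p\ge c\delta\rho^{(2+1/p)N}$.*

*(b) If $T=N+2$, then multiplier freezing satisfies $\|\varepsilon_T\|_p\ge c\delta\rho^{2N}$.*

*(c) If $T=N+N_{FC}+2$, then the MW-MHE with prompt expiry satisfies $\|\varepsilon_T\|_p\ge c\delta\rho^{N+N_{FC}}$.*

The proof is in Appendix D. The sets used are one half-space followed by lines. Table 1 combines Theorems 1–3.

| Estimator | Worst case | Root mean square |
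|---|---|---|
| Conventional MHE | $\rho^{N}$ | $\rho^{N}$ |
| Multiplier freezing, $N\ge N_0$ | $\rho^{2N}$ | $\rho^{2N}$ |
| Face freezing, $N\ge N_0$ | $\rho^{2N}$ | $\rho^{5N/2}$ |
| MW-MHE, prompt expiry | $\rho^{2N}+\rho^{N+N_{FC}}$ | $\rho^{5N/2}+\rho^{N+N_{FC}}$ |

*Table 1. Exact order of the gap divided by $\delta$ in the setting of Theorem 3, maximized over time and over polyhedra with at most $2n$ inequalities.*

The restriction to constraints on single instants cannot simply be removed.

**Theorem 4.** *Consider the scalar system $E=A=H=Q=R=P_0^{(-)}=1$, $B=0$, in its original coordinates, with zero true trajectory and constraints $x_k\le x_{k+1}$. Screen the $k$th constraint at time $k+N$ and let nothing expire. For every $N$ there are data with $\delta=1$ and a time $T$ at which $|\varepsilon_T|\ge1/4$.*

The proof is in Appendix E.

### 4.4 Horizon Length Selection

Suppose that $\|\varepsilon_T\|_p\le\epsilon\delta$ is required, and put $N_\epsilon=\ln\epsilon/\ln\rho$. Under Assumptions 1–4, or Assumptions 1–3 if $p=\infty$, it suffices to take
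$$
N=\frac{N_\epsilon}{2+1/p}+O(1),\qquad N_{FC}=\Big(1+\frac1p\Big)N+O(1).
$$
The fixed windows should thus live about $N$ steps for worst-case accuracy and $3N/2$ steps for mean square accuracy.

When $H$ has full column rank and the guarantee must hold for all constraint sets, conventional MHE needs $N=N_\epsilon+O(1)$. Screening therefore shortens the sliding window by an asymptotic factor of $2$ in the worst case and $5/2$ in mean square. By Theorem 3(a), no choice of $N_{FC}$ gives a larger factor.

## 5 Example

Take the random walk $E=A=H=Q=R=P_0^{(-)}=1$ with $B=0$ and $\bar x_0=0$, in its original coordinates. Here $\rho=(3-\sqrt5)/2$. Impose only the constraint $x_1\le0$, and let $|y_k|\le1$, $T=N+2$ and $N_{FC}\ge1$.

The Hessian of $J_T$ has diagonal $(3,\dots,3,2)$ and off-diagonal entries $-1$. In terms of the Fibonacci numbers $F_j$, entry $(1,k)$ of its inverse is $F_{2(T-k)+1}/F_{2T+1}$. If $\xi$ is the unconstrained estimate of $x_1$ at time $T$, omitting the constraint gives the gap $\xi_+/F_{2T-1}$.

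Conventional MHE always omits it, so its largest gap is $F_{2T}/(F_{2T-1}F_{2T+1})$. The MW-MHE omits it only if the estimate of $x_1$ was negative at time $T-1$. The last innovation has modulus at most $2$, so in that case $\xi\le2/F_{2T+1}$ and the gap is at most $2/(F_{2T-1}F_{2T+1})$.

| $N$ | MHE, largest gap | MW-MHE, upper bound |
|---|---|---|
| 1 | $1.2\times10^{-1}$ | $3.1\times10^{-2}$ |
| 2 | $4.8\times10^{-2}$ | $4.5\times10^{-3}$ |
| 4 | $6.9\times10^{-3}$ | $9.6\times10^{-5}$ |
| 8 | $1.5\times10^{-4}$ | $4.4\times10^{-8}$ |

*Table 2. The two formulas, rounded. The MW-MHE entry for $N$ lies below the MHE entry for $2N$.*

## 6 Conclusion

For convex constraints on single instants, the inactivity hypothesis behind MW-MHE does not have to be true. Its failures cost $O(\rho^{2N})$ under bounded noise, and $O(\rho^{5N/2})$ in root mean square under Assumption 4. When $H$ has full column rank these orders are exact over time-varying constraints, and face freezing has the best order available to any quadratic arrival cost. The constants have not been optimized. It remains to find the mean square order when $H$ is rank deficient, and to identify the constraints on successive states for which the doubling survives.

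## Appendix A. Proof of Lemma 1

In Appendices A–D we subtract $x_k^*$ from each state. Then $0\in\mathbb X_k$ and
$$
J_T=\tfrac12x^\top\mathcal H_Tx-g^\top x+\text{const}.
$$
The matrix $\mathcal H_T$ is block tridiagonal with superdiagonal blocks $-C$. Its diagonal blocks satisfy $D_k\preceq I$, with equality for $1<k<T$. Also $|g_k|\le K(d_k+d_{k+1})$ for $k<T$, and $|g_T|\le Kd_T$.

**Spectral bounds.** Setting $x_0=0$, every sequence satisfies
$$
x_{k+1}=L_1Ax_k+L_1(Ex_{k+1}-Ax_k)+L_2Hx_{k+1}.
$$
Since $L_1A$ is stable, Young's convolution inequality gives $\mathcal H_T\succeq\nu I$ for some $\nu\in(0,1)$ independent of $T$. The substitution $x_k\mapsto(-1)^kx_k$ then gives $2\operatorname{diag}(D_k)-\mathcal H_T\succeq\nu I$. Hence
$$
\nu I\preceq\mathcal H_T\preceq(2-\nu)I.
$$
Given unit vectors $s_k$, let $\Theta$ be the tridiagonal matrix with diagonal $s_k^\top D_ks_k$ and off-diagonal entries $-|s_k^\top Cs_{k+1}|$. After changing the signs of some $s_k$, it represents the quadratic form $\mathcal H_T$ on $\prod_k\mathbb Rs_k$. Thus $\|I-\Theta\|\le1-\nu$, and $\Theta^{-1}=\sum_i(I-\Theta)^i$ has nonnegative entries. The matrices of Section 2.2 are principal submatrices of such a $\Theta$ and share these properties.

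**Two determinant identities.** Let $\Theta\succeq\nu I$ be any symmetric tridiagonal matrix with the above off-diagonal entries. Suppose its diagonal entries are at most one, and equal one strictly between the indices $i<j$. Let $\Theta_{>i}$ be its principal submatrix on the indices above $i$. Cramer's rule gives
$$
(\Theta^{-1})_{ij}=(\Theta^{-1})_{ii}\;\pi(s_i,\dots,s_j)\;(\Theta_{>i}^{-1})_{jj}.
$$
Both diagonal factors lie in $[1,1/\nu]$, so
$$
\pi(s_i,\dots,s_j)\le(\Theta^{-1})_{ij}\le\nu^{-2}\pi(s_i,\dots,s_j). \tag{A.1}
$$
For $0<j<\ell$, Cramer's rule also gives
$$
\pi(s_0,\dots,s_\ell)=\theta\,\pi(s_0,\dots,s_j)\,\pi(s_j,\dots,s_\ell), \tag{A.2}
$$
where $\theta=(\Theta(s_1,\dots,s_{\ell-1})^{-1})_{jj}\in[1,1/\nu]$.

**The rate.** By (A.2), $\gamma_{j+\ell}\le\gamma_j\gamma_\ell/\nu$. Conversely, take maximizers $(s_0,\dots,s_j)$ and $(s_0',\dots,s_\ell')$. Replace both $s_j$ and $s_0'$ by a unit vector bisecting the smaller angle between the lines through $C^\top s_{j-1}$ and $Cs_1'$. Each value of $\pi$ decreases by a factor of at most $\sqrt2$. Joining the two sequences and using (A.2) gives $\gamma_{j+\ell}\ge\gamma_j\gamma_\ell/2$.

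Since $\gamma_1=\|C\|>0$, Fekete's lemma shows that $\rho=\lim\gamma_\ell^{1/\ell}$ exists and
$$
\rho=\inf_\ell(\gamma_\ell/\nu)^{1/\ell}=\sup_\ell(\gamma_\ell/2)^{1/\ell}>0.
$$
This proves $\nu\rho^\ell\le\gamma_\ell\le2\rho^\ell$. By (A.1) and the Neumann series, $\gamma_\ell\le(1-\nu)^\ell/\nu$, so $\rho\le1-\nu$.

**The sensitivity bound.** The optimality conditions are $g_k-(\mathcal H_Tx)_k\in\partial\psi_k(x_k)$. For $e=x'-x$, monotonicity of each subdifferential gives $e_k^\top(\mathcal H_Te)_k\le e_k^\top f_k$. Write $e_k=t_ks_k$ with $t_k\ge0$ and $|s_k|=1$. Then $(\Theta t)_k\le|f_k|$, which is also trivially true when $t_k=0$. Multiply by the nonnegative matrix $\Theta^{-1}$. By (A.1) its entries are at most $2\nu^{-2}\rho^{|j-k|}$, and (1) follows. ∎

## Appendix B. Proof of Theorem 1

If every $\psi_k$ is the indicator of a convex set containing zero, the minimizer for $g=0$ is zero. For such problems, including the FIE, (1) gives
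$$
|x_j|\le K\delta\ \text{ for all }j,\qquad |x_{T-1}|+|x_T|\le K\delta_T. \tag{B.1}
$$

Let $\Pi_k$ be the projection onto $\mathbb X_k$ and $\Phi_k$ the proximal map of $\psi_k$. Both are nonexpansive. The optimality conditions can be written as $x_k=\Phi_k(\zeta_k(x))$, where
$$
\zeta_k(x)=g_k+((I-\mathcal H_T)x)_k.
$$
The affine map $\zeta_k$ is nonexpansive, involves only the blocks $k-1,k,k+1$, and is the same for all $T>k$.

**Lemma 2.** *Let $x$ and $x'$ minimize $J_T$ with penalties $\psi_k$ and $\psi_k'$, respectively. Then*
$$
|x_j-x_j'|\le K\sum_k\rho^{|j-k|}\,|(\Phi_k-\Phi_k')(\zeta_k(x))|.
$$

*Proof.* Put $\tilde x_k=\Phi_k'(\zeta_k(x))$ and $e=x-\tilde x$. Then
$$
\partial\psi_k'(\tilde x_k)\ni\zeta_k(x)-\tilde x_k=g_k+((I-\mathcal H_T)e)_k-(\mathcal H_T\tilde x)_k.
$$
So $\tilde x$ solves the second problem with $g$ perturbed by $(I-\mathcal H_T)e$. Apply (1) to $\tilde x-x'$ and add $|e_j|$. ∎

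Write $x^F$ for the full information trajectory at time $T$. The next lemma allows rules that are only approximately consistent.

**Lemma 3.** *Let $z^{(t)}$ be the minimizer at time $t$ under an exit rule. Suppose that for each $k$ there is a point $q_k$ with*
$$
\Phi_k(q_k)=\Pi_k(q_k),\qquad |q_k-\zeta_k(z^{(k+N)})|\le\kappa.
$$
*Put $f_t=A^\top Q^{-1}(Ez^{(t+1)}_{t+1}-Az^{(t+1)}_t+w_t)$ and $r_k=|(\Phi_k-\Pi_k)(\zeta_k(z^{(T)}))|$. Then for $k<T-N$ and all $j\le T$,*
$$
\tfrac12r_k\le|\zeta_k(z^{(T)})-q_k|\le K\Big(\kappa+\sum_{t=k+N}^{T-1}\rho^{t-k}|f_t|\Big), \tag{B.2}
$$
$$
|z_j^{(T)}-x_j^F|\le K\sum_{k<T-N}\rho^{|j-k|}r_k. \tag{B.3}
$$

*Proof.* For $t>N$, pass from $z^{(t)}$ to $z^{(t+1)}$ in two stages. First replace the constraint at $t-N$ by its penalty. The mismatch in Lemma 2 is at most $2\kappa$, and occurs at that index only.

Then add the new time step. The first $t$ blocks of $z^{(t+1)}$ satisfy the optimality conditions of the problem just obtained, with $f_t$ added to $g_t$. Lemmas 1 and 2 therefore give
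$$
|z_j^{(t+1)}-z_j^{(t)}|\le K\big(\rho^{|j-t+N|}\kappa+\rho^{t-j}|f_t|\big),\qquad j\le t.
$$
Summing over $t=k+N,\dots,T-1$ for $|j-k|\le1$ proves the second inequality in (B.2). The first holds because $\Phi_k$ and $\Pi_k$ are nonexpansive and agree at $q_k$. Finally, (B.3) is Lemma 2 applied to $z^{(T)}$ and $x^F$. ∎

**Proof of (a).** Let $\hat z^{(t)}$ be the MW-MHE trajectory. Let $z^{(t)}$ be the minimizer when the same screening decisions are used but nothing expires. By (B.1), all blocks of both trajectories are bounded by $K\delta$. The same then holds for the corresponding $\zeta_k$ and for $f_t$.

The two problems differ only at indices $k<t-N-N_{FC}$. Lemma 2 gives
$$
|\hat z_j^{(t)}-z_j^{(t)}|\le K\delta\rho^{(j-t+N+N_{FC})_+}. \tag{B.4}
$$
Take $q_k=\zeta_k(\hat z^{(k+N)})$. If constraint $k$ is kept, then $\Phi_k=\Pi_k$. If it is discarded, then $\Phi_k$ is the identity and $\Pi_k(q_k)$ is interior to $\mathbb X_k$, so $\Pi_k(q_k)=q_k$. By (B.4), Lemma 3 applies with $\kappa=K\delta\rho^{N_{FC}}$. With $\eta=\delta(\rho^N+\rho^{N_{FC}})$, it yields
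$$
|\zeta_k(z^{(T)})-q_k|\le K\eta,\qquad |z_j^{(T)}-x_j^F|\le K\eta\rho^{(j-T+N)_+}. \tag{B.5}
$$
Adding (B.4) and (B.5) at $j=t=T$ proves (a).

**Proof of (b).** A consistent rule satisfies Lemma 3 with $\kappa=0$. Its penalties need not be minimized at zero, so $f_t$ must be bounded separately. Put
$$
\Delta_T=\max_{1\le t<T}\rho^{(T-1-t)/2}|f_t|,\qquad\Delta_1=0.
$$
For $j\in\{T-1,T\}$, substituting (B.2) into (B.3) gives
$$
|z_j^{(T)}-x_j^F|\le K\sum_{t<T}|f_t|\sum_{k\le t-N}\rho^{T+t-2k}\le K\rho^{2N}\sum_{t<T}\rho^{T-t}|f_t|\le K\rho^{2N}\Delta_T. \tag{B.6}
$$
Together with (B.1) for $x^F$, this shows that $|f_{T-1}|\le K_1(\delta_T+\rho^{2N}\Delta_T)$ for a fixed constant $K_1$.

Choose $N_0$ with $K_1\rho^{2N_0}\le1/2$. We have $\Delta_T=\max(|f_{T-1}|,\rho^{1/2}\Delta_{T-1})$. If the first term is the maximum, then $\Delta_T\le2K_1\delta_T$. Otherwise the same bound follows by induction, since $\rho^{1/2}\delta_{T-1}\le\delta_T$. Now (B.6) bounds the gap, and (B.1) bounds the estimation error. ∎

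## Appendix C. Proof of Theorem 2

The bounds (B.5) also hold for face freezing with $N\ge N_0$, with $\eta=\delta\rho^N$, because $|f_t|\le K\delta$ by the proof of Theorem 1(b). We treat both estimators together.

**A wrong decision occurs only near a hyperplane.** For a nonempty face $\mathcal F$ of $\mathbb X_k$, let $\mathcal N_{\mathcal F}$ be the normal cone at its relative interior points. On the polyhedral cell $\mathcal F+\mathcal N_{\mathcal F}$, the map $\Pi_k$ equals the projection onto the affine hull of $\mathcal F$. These cells form the normal manifold of [11]. Their boundaries lie in a union $\mathcal B_k$ of hyperplanes whose number is bounded in terms of $n$ and $n_c$.

If constraint $k$ is kept, then $r_k=0$. Otherwise $\Phi_k$ is the projection onto the affine hull of a face whose cell contains $q_k$. For a discarded constraint this face is $\mathbb X_k$ itself. Hence $r_k\ne0$ only if the segment from $q_k$ to $\zeta_k(z^{(T)})$ meets $\mathcal B_k$. By (B.5),
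$$
r_k\le K\eta\,\mathbf 1\{\operatorname{dist}(\zeta_k(x^F),\mathcal B_k)\le K\eta\}. \tag{C.1}
$$
This event involves only the FIE, and not the decisions made by the estimator.

**Probability of the event.** Condition on the true trajectory and on all noise except $v_k$. This fixes the constraint sets and all blocks of $g$ except $g_k$. The block $g_k$ equals $H^\top R^{-1}v_k$ plus a constant. Since $H^\top R^{-1}$ is onto and $|v_k|\le\delta$, the density of $g_k$ is at most $K\beta\delta^{-n}$.

Compare the FIE solutions for two values of $g_k$, and denote differences by $\Delta$. Strong convexity and the relation $x_k^F=\Pi_k(\zeta_k(x^F))$ give
$$
\nu|\Delta x|^2\le\Delta g_k^\top\Delta x_k\le|\Delta g_k||\Delta\zeta_k|.
$$
The definition of $\zeta_k$ gives $|\Delta g_k|\le|\Delta\zeta_k|+|\Delta x|$. Together these imply $|\Delta g_k|\le(2+1/\nu)|\Delta\zeta_k|$. So taking preimages under $g_k\mapsto\zeta_k(x^F)$ increases volume by a factor of at most $(2+1/\nu)^n$.

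By (B.1), $|\zeta_k(x^F)|\le K\delta$. The part of this ball within $K\eta$ of $\mathcal B_k$ has volume at most $K'\delta^{n-1}\eta$. The event in (C.1) thus has probability at most $K'\eta/\delta$.

**Summation.** By (B.3), (C.1) and Minkowski's inequality,
$$
\|z_T^{(T)}-x_T^F\|_p\le K'\rho^N\eta\,(\eta/\delta)^{1/p}.
$$
This is the claim for face freezing. For the MW-MHE, use $(\rho^N+\rho^{N_{FC}})^{1+1/p}\le2(\rho^{(1+1/p)N}+\rho^{N_{FC}})$ and add (B.4). ∎

## Appendix D. Proof of Theorem 3

**The constraints.** Let $s_1,\dots,s_T$ attain $\gamma_{T-1}$, and put $\mathbb X_k=\mathbb Rs_k$ for $k\ge2$. With $x_1$ unconstrained, the minimizer is $x^0=\mathcal Gg$. Here $\mathcal G$ is the inverse of the form $\mathcal H_T$ on $\mathbb R^n\times\prod_{k\ge2}\mathbb Rs_k$, extended by zero. It is symmetric, $I\preceq\mathcal G_{11}\preceq\nu^{-1}I$, and $\|\mathcal G_{jk}\|\le K\rho^{|j-k|}$ by (1).

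Let $h=\mathcal G_{1T}s_T$, the first block of the response to $g_T=s_T$. Writing $x_k=t_ks_k$ for $k\ge2$, we have $h=D_1^{-1}Cs_2t_2$. Eliminating $x_1$ leaves a scalar tridiagonal system for $t_2,\dots,t_T$. Its matrix is a Schur complement, so it is at least $\nu I$, and the elimination only lowers its first diagonal entry. After sign changes, (A.1) gives $|t_2|\ge\pi(s_2,\dots,s_T)$. Since $D_1\preceq I$, (A.2) gives
$$
|h|\ge\pi(s_1,s_2)\,\pi(s_2,\dots,s_T)\ge\nu\gamma_{T-1}\ge\nu^2\rho^{T-1}. \tag{D.1}
$$

Put $a=h/|h|$ and $\mathbb X_1=\{x:a^\top x\le0\}$. Let $\xi=a^\top x_1^0$ and $\sigma=a^\top\mathcal G_{11}a\in[1,1/\nu]$. The multiplier of the half-space in the FIE is $\xi_+/\sigma$, so
$$
s_T^\top x_T^F=s_T^\top x_T^0-|h|\,\xi_+/\sigma. \tag{D.2}
$$
Moreover, $\xi=\sum_k\alpha_k^\top v_k$ with $\alpha_k=R^{-1}H\mathcal G_{k1}a$. Since $H$ is injective and $\mathcal G_{T1}a=|h|s_T$,
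$$
|\alpha_1|\ge c,\qquad|\alpha_T|\ge c|h|,\qquad\textstyle\sum_k|\alpha_k|\le K.
$$
Write $\xi=S+\alpha_T^\top v_T$. As a nonzero linear image of a uniform distribution on a symmetric convex body, $S$ has a symmetric log-concave density [8]. It is supported in $[-K\delta,K\delta]$. Hence the event $\Omega=\{|S|\le|\alpha_T|\delta/4\}$ has probability at least $c|h|$.

**Proof of (a).** The sliding window is $2,\dots,T$, and its constraints are subspaces. Given $v_1,\dots,v_{T-1}$, a quadratic arrival cost estimator therefore minimizes a strictly convex quadratic on a subspace, and its output is affine in $v_T$.

For a unit vector $e$ and $|\tau|\le1/4$, the function $v\mapsto(\tau+e^\top v)_+$ is not affine on the unit ball. Its $L^1$ distance from the affine functions is positive, continuous in $\tau$ and independent of $e$. It is therefore bounded below by a constant depending only on $m$. By (D.2) and scaling,
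$$
\mathbb E\big[\,|\varepsilon_T|\;\big|\;v_1,\dots,v_{T-1}\big]\ge c|h||\alpha_T|\delta\ge c|h|^2\delta\quad\text{on }\Omega.
$$
Jensen's inequality gives $\|\varepsilon_T\|_p\ge c|h|^2\delta\,\mathbb P(\Omega)^{1/p}$, and (D.1) gives the claim.

For the MW-MHE, let $\xi'$ be the analogue of $\xi$ at time $T-1$. It is a nonzero linear function of $v_1,\dots,v_{T-1}$. By the symmetry $v\mapsto-v$, the event $\Omega\cap\{\xi'<0\}$ has probability $\mathbb P(\Omega)/2$. On this event the half-space is discarded, so the output is $x_T^0$, which is affine in $v_T$. The same argument applies.

**Proof of (b).** The frozen multiplier is $\lambda a$ with $\lambda$ independent of $v_T$. Thus $|\varepsilon_T|=|h|\,|\xi_+/\sigma-\lambda|$. With probability $1/2$ we have $S\ge0$, and then $\xi_+=S+\alpha_T^\top v_T$ on the half ball $\alpha_T^\top v_T\ge0$. The conditional mean distance of $\xi_+$ from any constant is then at least $c|\alpha_T|\delta$. Hence $\|\varepsilon_T\|_p\ge\|\varepsilon_T\|_1\ge c|h|^2\delta$.

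**Proof of (c).** At time $T=N+N_{FC}+2$ the half-space has been discarded or has expired. If $n\ge2$ the lines have empty interior, so they are kept, and none has expired. If $n=1$ they impose no restriction. The output is therefore $x_T^0$. By symmetry and Jensen's inequality,
$$
\mathbb E\,\xi_+=\tfrac12\mathbb E|\xi|\ge\tfrac12\mathbb E|\alpha_1^\top v_1|\ge c\delta.
$$
Now (D.1) and (D.2) give $\|\varepsilon_T\|_1\ge c\delta\rho^{N+N_{FC}}$. ∎

## Appendix E. Proof of Theorem 4

For $M>N$, choose $\tfrac12=\bar x_0=y_1<y_2<\dots<y_M\le1$. Put $T=M+N+2$ and $y_k=-1$ for $M<k\le T$.

At a time $2\le t\le M$, the increments $e_k=x_{k+1}-x_k$ of the unconstrained minimizer satisfy
$$
\tfrac52e_1-e_2=y_2-y_1,\qquad 3e_k-e_{k-1}-e_{k+1}=y_{k+1}-y_k\quad(1<k<t),
$$
with $e_t=0$. The matrix is strictly diagonally dominant with nonpositive off-diagonal entries, so all the increments are positive. Every constraint with $k\le M-N$ is therefore discarded.

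Let $\hat x$ be the screened solution at time $T$. Clipping at $1$ preserves the constraints and does not raise the cost, so $\hat x_k\le1$ for all $k$. Let $[i,T]$ be the longest interval joined by imposed active constraints. Then $i>M-N$, and $\hat x$ is constant on the interval. Small shifts of this block in either direction are feasible, so
$$
(T-i+2)\,\hat x_T=\hat x_{i-1}+\sum_{k=i}^Ty_k.
$$
The right side is at most $1-1$ if $i>M$, and at most $1+N-(N+2)$ otherwise. Hence $\hat x_T\le0$.

For the FIE, shifting the whole trajectory gives $(x_1^F-\bar x_0)+\sum_k(x_k^F-y_k)=0$. Since $x^F$ is nondecreasing,
$$
(T+1)\,x_T^F\ge\tfrac12(M+1)-(N+2).
$$
For large $M$ this gives $x_T^F\ge1/4$. ∎
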